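# Multi-Armed Bandits with Treatment-Responsive Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments often change who interacts with whom. In the bandit model of Agarwal et al. (2024), a learner assigns one of $A$ treatments to each of $N$ units over $T$ rounds, and each unit's reward depends on a fixed set of $s$ neighbors. We ask what happens if the $s$ neighbors may depend on the assignment. Fixed-network guarantees then become doubly exponential in $s$, and rewards can have $2^{s^2}$ non-zero Fourier coefficients. We show that the true cost is singly exponential.

If the realized network is revealed after each round, the minimax regret is $\min\{T,\kappa^s+\sqrt{A^sT}\}$, where $\kappa=(1+\sqrt{A-1})^2$. If it is never revealed and treatments are binary, the minimax regret is $\min\{T,4^{s/3}T^{2/3}\}$ in large populations. Both statements hold up to factors polynomial in $s$, $A$ and $\log(NT)$. For hidden networks and general $A$, the base $4$ becomes $4(A-1)$, and our bounds differ by a further factor $\min\{N^{1/3},(4/3)^s\}$. The analysis uses a sharp set-pair inequality for subcubes in place of Fourier sparsity.

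## 1 Introduction

A discount moves a product into a new price bracket, where it meets different competitors. A vaccinated person resumes activities that bring new contacts. In both cases the experiment rewires the network through which its effects travel. This is recognized in offline causal inference, but regret guarantees under interference treat the network as unaffected by the learner.

The sparse interference assumption of Agarwal et al. (2024) says that, for each unit, *there is a set of $s$ units that, under every assignment, determines its reward*. We exchange the quantifiers: *under every assignment, there is a set of $s$ units that determines its reward*. We call this **responsive** interference. Every realized network is sparse, but their union need not be. We ask how much regret this exchange costs.

Two constants appear in the answer:
$$\kappa:=\big(1+\sqrt{A-1}\big)^2,\qquad \lambda:=4(A-1).$$
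They satisfy $A<\kappa\le\lambda\le A^2$, and both equal $4$ when $A=2$.

**Contributions.**

(i) We prove a skew set-pair inequality for subcubes of $[A]^N$ of codimension $s$. Its bound $\kappa^s$ is sharp up to a factor $(s+1)^2$.

(ii) For networks revealed after each round, we give an optimistic algorithm with regret $\kappa^s+\tilde O(\sqrt{A^sT})$. The second term is the rate for a fixed, known network. We show that the base $\kappa$ is necessary even without noise.

(iii) For hidden networks, uniform exploration with a max–min estimator has regret $\tilde O((A^sT)^{2/3})$. An adaptive design has regret $\tilde O(\min\{N^{1/3},(4/3)^s\}\,\lambda^{s/3}T^{2/3})$.

(iv) For hidden networks we prove a lower bound of order $\lambda^{s/3}T^{2/3}$, up to factors polynomial in $s$ and $A$. This settles the binary case. The construction uses noise shared between units. With independent noise and $T\ge A^s$, we prove the same bound up to a factor $T^{O(1/\sqrt s)}$.

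## 2 Related Work

**Causal inference and bandits with interference.** Jia et al. (2024) study spatially decaying interference and compete with constant assignments. Agarwal et al. (2024) compete with the best assignment. Their explore-then-commit algorithms have regret $\tilde O((A^sT)^{2/3})$ on a known graph and $\tilde O(N^{1/3}(A^sT)^{2/3})$ on an unknown one. Jamshidi et al. (2025) obtain $\tilde O(\sqrt{A^sT})$ on known graphs, with graph-dependent refinements and lower bounds. For unknown graphs, Wang et al. (2026) obtain per-unit regret $\tilde O((sT)^{2/3})$ with linear rewards. Gleich et al. (2026) give guarantees under additive spillovers or a minimum effect size. In none of these works does the graph respond to treatment.

Treatment-induced networks are studied offline by Comola and Prina (2021), Wang et al. (2024) and Gao (2024). We know of no earlier regret analysis for them.

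**Certificates and set pairs.** Our assumption says that each reward has certificate complexity at most $s$ (Buhrman and de Wolf, 2002). For noiseless Boolean functions, it is a known idea that such a function is determined by a sample realizing all patterns on all $2s$-sets (see Bshouty et al., 1996). Algorithm 2 is a noisy, real-valued version of this idea. Proposition 3.1 descends from Bollobás (1965), and its proof adapts the disjoint-events method of Tuza (1987). For $A=2$ it is elementary. We have not seen the base $\kappa$ for larger alphabets. Our lower bounds use the classical observation that a monotone function can be chosen freely on the middle layer of the cube.

**Tools from online learning.** Algorithm 3 combines specialist experts (Freund et al., 1997) with a minimax design in the style of Foster et al. (2021). Its analysis uses decoupling, as in Russo and Van Roy (2016). The max–min estimator has the form familiar from isotonic regression. Obtaining $T^{2/3}$ from informative but costly actions follows Hao et al. (2020).

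## 3 Model & Background

### 3.1 Problem Set-up

Let $A\ge2$ and $1\le s\le N$. Unit $n\in[N]$ has an unknown reward function $r_n:[A]^N\to[0,1]$. In round $t$ the learner picks $\mathbf a_t\in[A]^N$ and sees $R_{nt}=r_n(\mathbf a_t)+\epsilon_{nt}$ for every $n$.

**Assumption 1.** Given the past and $\mathbf a_t$, each $\epsilon_{nt}$ is centered and 1-sub-Gaussian.

This includes the independent noise of Agarwal et al. (2024), and also allows shocks shared between units.

**Regret.** With $\bar r=N^{-1}\sum_n r_n$, define
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{\mathbf a}\bar r(\mathbf a)-\bar r(\mathbf a_t)\Big).$$
Throughout, $\delta\in(0,1)$ is a failure probability and
$$L:=2s\log(NA)+\log(8NT/\delta).$$
We study statistical cost only. Our algorithms optimize over $[A]^N$ and are not computationally efficient.

### 3.2 Background on Subcubes

For $S\subseteq[N]$, let $C(\mathbf a,S)=\{\mathbf b:\mathbf b_S=\mathbf a_S\}$. We call this an *$s$-cube* if $|S|=s$. There are at most $(NA)^s$ such cubes, each of uniform measure $A^{-s}$. Two cubes are disjoint exactly when they fix some coordinate to different values.

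### 3.3 Model: Responsive Network Interference

**Assumption 2.** For every $n$ and $\mathbf a$ there is a set $\mathcal N(n,\mathbf a)$ of at most $s$ units such that $r_n$ is constant on $C(\mathbf a,\mathcal N(n,\mathbf a))$.

Enlarging a neighborhood preserves this property, so we pad all neighborhoods to size $s$ by a fixed rule. We do not require $n\in\mathcal N(n,\mathbf a)$. Requiring it shifts $s$ by one in our lower bounds.

Fixed networks are a special case. The following binary examples show why the existing theory does not suffice.

- *Selection.* The treatments of $s-1$ units select one of $2^{s-1}$ competitors, whose treatment sets the reward. The smallest fixed neighborhood has $2^{s-1}+s-1$ units. Fixed-network bounds are therefore doubly exponential in $s$.
- *Teams.* There are $s$ disjoint teams of $s$ units, and the reward indicates that some team is fully treated. That team, or one untreated member of each team, is a valid neighborhood. The reward vanishes on $(2^s-1)^s$ patterns, so it equals one on an odd number of patterns. Hence all $2^{s^2}$ of its Fourier coefficients on these units are non-zero.

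The following result takes the place of Fourier sparsity. It is proved in Appendix A.

**Proposition 3.1.** There is a probability space with an event $\mathcal E(P,Q)$ for each ordered pair of intersecting $s$-cubes, such that:

(a) $\mathbb P(\mathcal E(P,Q))=\kappa^{-s}$;

(b) if $\mathcal E(P,Q)$ and $\mathcal E(P',Q')$ both occur, then $P\cap Q'\ne\emptyset$.

Consequently, a sequence of pairs of $s$-cubes with $P_i\cap Q_i\neq\emptyset$, and $P_i\cap Q_j=\emptyset$ for $i<j$, has length at most $\kappa^s$. If $N\ge 2s$, some such sequence has length at least $\kappa^s/(s+1)^2$.

## 4 Network Multi-Armed Bandits with Revealed Interference

Suppose that, after playing $\mathbf a_t$, the learner is told $\mathcal N(n,\mathbf a_t)$ for every $n$. This idealizes contact tracing or browsing logs. The learner is told nothing about the networks that other assignments would produce.

**Algorithm 1: Subcube UCB.** For $t=1,\dots,T$:

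1. With the maximum taken over $s$-cubes, set
$$\mathrm{UCB}_{nt}(\mathbf a)=\max_{Q\ni\mathbf a}\ \min\big(\{1\}\cup\{u_{n\tau}:\tau<t,\ P_{n\tau}\cap Q\ne\emptyset\}\big).$$
2. Play $\mathbf a_t\in\arg\max_{\mathbf a}\sum_n\mathrm{UCB}_{nt}(\mathbf a)$.
3. For each $n$, set $P_{nt}=C(\mathbf a_t,\mathcal N(n,\mathbf a_t))$ and $I_{nt}=\{\tau\le t:P_{n\tau}\cap P_{nt}\ne\emptyset\}$.
4. Set $w_{nt}=\sqrt{2L/|I_{nt}|}$ and $u_{nt}=|I_{nt}|^{-1}\sum_{\tau\in I_{nt}}R_{n\tau}+w_{nt}$.

If $r_n$ is constant on two intersecting cubes, it takes the same value on both. Steps 3 and 4 use this to pool samples. Step 1 is optimistic about the unseen neighborhood of $\mathbf a$.

### 4.1 Regret Analysis

Both theorems of this section are proved in Appendix B.

**Theorem 4.1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le\kappa^s+4\sqrt{2A^sTL}.$$

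**Comparison to fixed networks.** A term $\Omega(\sqrt{A^sT})$ is unavoidable for $T\ge A^s$. Giving all units the same neighborhood, reward and noise yields an $A^s$-armed bandit (Lattimore and Szepesvári, 2020, Theorem 15.2). For independent noise, the lower bounds of Jamshidi et al. (2025) give this term on connected regular graphs, up to factors polynomial in $s$. Responsiveness therefore costs only an additive term that does not grow with $T$.

### 4.2 The base $\kappa$ is optimal

**Theorem 4.2.** Let $s\ge2$ and $N\ge2s$. For every algorithm with revealed neighborhoods, there is a noiseless instance satisfying Assumption 2 on which
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac16\big(\min\{T,\kappa^{s-1}/s^2\}-1\big).$$

With binary treatments, a fixed known network can be exploited after about $2^s$ rounds. A responsive one can force linear regret for about $4^s$ rounds, even though every realized network is shown to the learner.

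## 5 Network Multi-Armed Bandits with Hidden Interference

Now the learner sees only rewards.

**Algorithm 2: Max–Min Explore-Then-Commit.**

1. Play $E$ independent uniform assignments.
2. Let $M_n(\mathbf a,U)$ be the mean of $R_{nt}$ over rounds $t\le E$ with $\mathbf a_t\in C(\mathbf a,U)$, or $0$ if there are none.
3. Set $\hat r_n(\mathbf a)=\max_{|S|=s}\min_{|S'|=s}M_n(\mathbf a,S\cup S')$.
4. Play a maximizer of $\sum_n\hat r_n$ in all remaining rounds.

Step 3 is a game in which either player can name the true neighborhood. Neither player can therefore move the estimate far from the truth.

### 5.1 Regret Analysis

The upper bounds of this section are proved in Appendix C.

**Theorem 5.1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 with $E=\min\{T,\lceil L^{1/3}(A^sT)^{2/3}\rceil\}$ satisfies
$$\mathrm{Reg}_T=O\big(L^{1/3}(A^sT)^{2/3}\big).$$

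**Comparison to other approaches.** Up to logarithms and a factor $s^{1/3}$, this is the explore-then-commit rate of Agarwal et al. (2024) for a *fixed, known* graph. On the teams example, their Lasso analysis gives $\tilde O(N^{1/3}(2^{s^2}T)^{2/3})$.

The right baseline for the cost of responsiveness is lower: a fixed hidden network admits regret $\tilde O(A^{s/3}T^{2/3})$. To see this, estimate the mean of $r_n$ on every $s$-cube to accuracy $\eta=O(\sqrt{A^sL/E})$. Choose a function $g$ of $s$ coordinates whose cube means match these estimates within $\eta$. If $r_n$ and $g$ depend on $S$ and $S'$, then under the uniform law $h=r_n-g$ satisfies
$$h=\mathbb E[h\mid\mathbf a_S]+\mathbb E[h\mid\mathbf a_{S'}]-\mathbb E[h\mid\mathbf a_{S\cap S'}].$$
So $\|h\|_\infty\le6\eta$, and balancing $E$ against $T\eta$ gives the claim.

### 5.2 Adaptive exploration for many treatments

For large $A$, adaptivity replaces the base $A^2$ by $O(A)$. Let
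$$\Gamma:=\lambda^s\min\{N,(64/27)^s\}.$$
Set $\rho=1/2$ if $N\le(64/27)^s$, and $\rho=3/4$ otherwise. Let $\Phi_{\mathbf a}$ be the law of the vector $\mathbf y$ that independently keeps each coordinate of $\mathbf a$ with probability $\rho$, and otherwise switches it to a uniformly chosen different action. Let $\Phi_{\mathbf a,U}$ be this law conditioned on $\mathbf y_U=\mathbf a_U$. Write $\Phi_{\mathbf a,U}[F]$ for the mean of $F$ under it.

**Lemma 5.2.** For any $F_1,\dots,F_N:[A]^N\to[0,1]$ and $\eta>0$, there is a distribution $p$ on $[A]^N$ with the following property. For all $\mathbf a$, all $s$-sets $S_n,S_n'$ and all $v_n\in[0,1]$,
$$\frac1N\sum_n\big|\Phi_{\mathbf a,S_n\cup S_n'}[F_n]-v_n\big|\le\eta+\frac{\Gamma}{2\eta N}\sum_n\mathbb E_{\mathbf y\sim p}\Big[\mathbf 1\{\mathbf y\in C(\mathbf a,S_n)\}(F_n(\mathbf y)-v_n)^2\Big].$$

**Algorithm 3: Adaptive Max–Min Explore-Then-Commit.** For each unit $n$, $s$-cube $Q$ and $v\in\{0,1/T,\dots,1\}$, set $W_{n1}(Q,v)=1$. For $t=1,\dots,E$:

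1. Let $F_{nt}(\mathbf a)$ be the $W_{nt}$-weighted mean of $v$ over pairs $(Q,v)$ with $\mathbf a\in Q$.
2. Play $\mathbf a_t\sim p_t$, where $p_t$ is given by Lemma 5.2 for $F_{1t},\dots,F_{Nt}$ and $\eta=5\sqrt{\Gamma L/E}$.
3. With $d=\mathbf 1\{\mathbf a_t\in Q\}(v-F_{nt}(\mathbf a_t))$, set
$$W_{n,t+1}(Q,v)=W_{nt}(Q,v)\exp\Big(\tfrac16\big[2d\,(R_{nt}-F_{nt}(\mathbf a_t))-d^2\big]\Big).$$

Then set $M_n(\mathbf a,U)=E^{-1}\sum_{t\le E}\Phi_{\mathbf a,U}[F_{nt}]$ and run steps 3 and 4 of Algorithm 2.

**Theorem 5.3.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 3 with $E=\min\{T,\lceil(\Gamma L)^{1/3}T^{2/3}\rceil\}$ satisfies
$$\mathrm{Reg}_T=O\Big(\min\{N^{1/3},(4/3)^s\}\,L^{1/3}\lambda^{s/3}T^{2/3}\Big).$$

### 5.3 Lower bound

The next theorem is proved in Appendix D.

**Theorem 5.4.** Let $s\ge3$. There is a universal $c>0$ such that the following hold for every algorithm that sees only rewards.

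(a) If $N\ge9sT^{1/3}$, some instance satisfying Assumptions 1 and 2 has
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\ s^{-1/6}\lambda^{(s-2)/3}T^{2/3}\}.$$

(b) For each integer $1\le\ell<s/2$, there is $N=N(s,\ell,T)\le3s^4T^{1/(2\ell)}$ such that some instance with independent standard Gaussian noise, satisfying Assumption 2, has
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\ s^{-5/3}\lambda^{(s-2\ell)/3}T^{2/3-1/(6\ell)}\}.$$

For $A=2$, part (a) matches Theorem 5.1 within $O(s^{1/6}L^{1/3})$. It exceeds the fixed-network baseline by about $2^{s/3}$.

For general $A$, take $s\ge7$, $T\ge A^s$ and $\ell=\lceil\sqrt s\rceil$ in part (b). Then $N=T^{O(1/\sqrt s)}$. Together with Theorem 5.3, this shows that the minimax regret at this population size is
$$\min\{T,\lambda^{s/3}T^{2/3}\}\cdot T^{\pm O(1/\sqrt s)}.$$
In this regime $\lambda$ is the exact base for every $A$, with independent noise.

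## 6 Conclusion

Sparsity of each realized network is enough for low regret, even when the learner's actions determine the network. The base $A$ of the fixed-network theory gives way to $(1+\sqrt{A-1})^2$ in the start-up cost for revealed networks. For hidden networks it gives way to a base between $4(A-1)$ and $\min\{A^2,\tfrac{256}{27}(A-1)\}$.

Two gaps remain in the hidden case. For $A\ge3$ and large $N$, we do not know whether $4(A-1)$ is attainable. With independent noise, our lower bound loses a factor $T^{O(1/\sqrt s)}$. It would also be interesting to weaken Assumption 2 from certificate complexity to sensitivity.

## A Proof of Proposition 3.1

For $0\le k\le d$, let $X_{d,k}$ be the set of words in $[A]^{d+k}$ with exactly $k$ ones and exactly $k$ twos.

**Lemma A.1.** $\max_k|X_{d,k}|\ge\kappa^d/(d+1)^2$.

*Proof.* We have $|X_{d,k}|=\binom{d+k}{k}\binom dk(A-2)^{d-k}$, with $0^0=1$. Compute the coefficient of $u^d$ in $(1+u)^d(u+A-1)^d$ in two ways: by writing $u+A-1=(1+u)+(A-2)$, and directly. This gives
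$$\sum_k|X_{d,k}|=\sum_{j=0}^d\binom dj^2(A-1)^j\ge\frac{(1+\sqrt{A-1})^{2d}}{d+1},$$
where the inequality is Cauchy–Schwarz. The sum on the left has $d+1$ terms. ∎

*Proof of Proposition 3.1.* Let $z=1/(1+\sqrt{A-1})$. Then $z^2=1/\kappa$ and $2(z-z^2)+Az^2=1$. Independently for each $i\in[N]$, draw $B_i\subseteq[A]$ with
$$\mathbb P(B_i=\emptyset)=\mathbb P(B_i=[A])=z-z^2,\qquad\mathbb P(B_i=\{c\})=z^2\quad(c\in[A]).$$
Let $\mathcal E(P,Q)$ be the event that

- $c\in B_i$ whenever $P$ fixes coordinate $i$ to $c$, and
- $B_i\subseteq\{c\}$ whenever $Q$ fixes coordinate $i$ to $c$.

A coordinate fixed by only one of the cubes meets its condition with probability $z$. A coordinate fixed by both is fixed to the same value, since the cubes intersect, and meets both conditions with probability $z^2$. Thus $\mathbb P(\mathcal E(P,Q))=z^{2s}$, proving (a).

Suppose $\mathcal E(P,Q)$ and $\mathcal E(P',Q')$ both occur, $P$ fixes $i$ to $c$, and $Q'$ fixes $i$ to $c'$. Then $c\in B_i\subseteq\{c'\}$, so $c=c'$. This proves (b). For a sequence as in the statement, the events $\mathcal E(P_i,Q_i)$ are therefore disjoint, and there are at most $\kappa^s$ of them.

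For sharpness, take the largest $X_{s,k}$ and place it on the first $s+k$ coordinates. For $x\in X_{s,k}$, let $P_x$ fix the $s$ entries of $x$ that are not twos. Let $Q_x$ fix the $s$ entries that are not ones. Consider the number of ones minus the number of twos on the first $s+k$ coordinates. On $P_x$ it is positive except at the pattern $x$. On $Q_y$ it is negative except at the pattern $y$. At $x$ and $y$ it is zero. So $P_x\cap Q_y\ne\emptyset$ exactly when $x=y$. ∎

## B Proofs for Revealed Interference

### B.1 Helper Lemma

**Lemma B.1.** Fix $n$ and $j$, and select rounds by a rule that depends only on the past and the current assignment. Sum $\epsilon_{nt}$ over the first $j$ selected rounds, or over all of them if there are fewer. The sum exceeds $\sqrt{2jL}$ in absolute value with probability at most $2e^{-L}$.

*Proof.* Let $Z$ be the sum and $j'\le j$ its number of terms. By Assumption 1 and iterated conditioning, $\mathbb E\exp(\theta Z-\theta^2j'/2)\le1$. Hence $\mathbb Ee^{\theta Z}\le e^{\theta^2j/2}$, and Chernoff's bound applies. ∎

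### B.2 Proof of Theorem 4.1

Apply Lemma B.1 for every $n$, every $j\le T$ and every $s$-cube $P$, selecting the rounds with $P_{n\tau}\cap P\neq\emptyset$. The total failure probability is at most $2NT(NA)^se^{-L}\le\delta$. All rounds in $I_{nt}$ have mean reward $r_n(\mathbf a_t)$. So outside the failure event, for all $n$ and $t$,
$$r_n(\mathbf a_t)\le u_{nt}\le r_n(\mathbf a_t)+2w_{nt}.\tag{1}$$
Fix a trajectory satisfying (1).

*Optimism.* Take $Q=C(\mathbf a,\mathcal N(n,\mathbf a))$ in step 1. Every $P_{n\tau}$ meeting $Q$ has $r_n(\mathbf a_\tau)=r_n(\mathbf a)$, so $\mathrm{UCB}_{nt}(\mathbf a)\ge r_n(\mathbf a)$. By step 2,
$$\mathrm{Reg}_T\le\frac1N\sum_n\sum_t\big(\mathrm{UCB}_{nt}(\mathbf a_t)-r_n(\mathbf a_t)\big).$$
Fix $n$, drop it from the notation, and call the summand $g_t$.

*Telescoping.* Let $Q_t$ attain the maximum defining $\mathrm{UCB}_t(\mathbf a_t)$. Both $P_t$ and $Q_t$ contain $\mathbf a_t$. Draw the randomness of Proposition 3.1, and let $t_1<t_2<\cdots$ be the rounds for which $\mathcal E(P_t,Q_t)$ occurs. By part (b), $P_{t_j}$ meets $Q_{t_{j+1}}$. Hence
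$$\mathrm{UCB}_{t_{j+1}}(\mathbf a_{t_{j+1}})\le u_{t_j}\le r(\mathbf a_{t_j})+2w_{t_j}.$$
Since $\mathrm{UCB}_{t_1}\le1$ and $r\ge0$, summing gives $\sum_jg_{t_j}\le1+2\sum_jw_{t_j}$. Each round is selected with probability exactly $\kappa^{-s}$. Taking expectations,
$$\sum_tg_t\le\kappa^s+2\sum_tw_t.$$

*Widths.* Draw $\mathbf x$ uniformly from $[A]^N$. If $t$ is the $j$-th round with $\mathbf x\in P_t$, then $|I_t|\ge j$. Thus
$$\sum_{t:\,\mathbf x\in P_t}|I_t|^{-1/2}\le2\sqrt{\#\{t:\mathbf x\in P_t\}}.$$
Taking expectations and using Jensen's inequality gives $A^{-s}\sum_t|I_t|^{-1/2}\le2\sqrt{TA^{-s}}$. Therefore $2\sum_tw_t\le4\sqrt{2A^sTL}$. ∎

### B.3 Proof of Theorem 4.2

Let $d=s-1$, and choose $X=X_{d,k}$ with $|X|\ge\kappa^{s-1}/s^2$. Rewards will depend only on the first $d+k$ coordinates, and we identify an assignment with its pattern there. Let $n_1$ and $n_2$ count the ones and twos in the pattern.

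For $Y\subseteq X$, define $f_Y$ and its neighborhoods by the table. Choices of coordinates follow a fixed rule that does not depend on $Y$.

| Pattern $\mathbf a$ | $f_Y$ | Neighborhood | Any other pattern agreeing with $\mathbf a$ there has |
|---|---|---|---|
| $n_2<k$ | 1 | $d+1$ non-twos | $n_2<k$ |
| $n_2>k$ | 0 | $k+1$ twos | $n_2>k$ |
| $n_2=k<n_1$, or $\mathbf a\in Y$ | 1 | the $d$ non-twos | $n_2<k$ |
| $n_2=k>n_1$ | 0 | the $k$ twos and $d-k+1$ entries outside $\{1,2\}$ | $n_2\ge k>n_1$ |
| $\mathbf a\in X\setminus Y$ | 0 | the $d$ non-ones | $n_2\ge k>n_1$ |

Each neighborhood has size at most $s$, and the last column verifies Assumption 2.

Draw $x$ uniformly from $X$. Give $\lfloor N/2\rfloor$ units the reward $f_{\{x\}}$, another $\lfloor N/2\rfloor$ the reward $1-f_\emptyset$, and any remaining unit the reward $0$. Since $f_{\{x\}}+1-f_\emptyset=1+\mathbf 1\{\mathbf a=x\}$, every round with $\mathbf a_t\ne x$ costs at least $1/3$.

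Until $x$ is played, all rewards and neighborhoods coincide with those obtained for $Y=\emptyset$. So $x$ is played within the first $t$ rounds with probability at most $t/|X|$. With $J=\min\{T,|X|\}$, the expected regret averaged over $x$ is at least
$$\frac13\sum_{t=1}^J\Big(1-\frac t{|X|}\Big)\ge\frac{J-1}6.\qquad∎$$

## C Proofs for Hidden Interference

### C.1 Helper Lemmas

**Lemma C.1.** Let $M$ be any real function on subsets of $[N]$, and let $\hat v=\max_{|S|=s}\min_{|S'|=s}M(S\cup S')$. For every $s$-set $S^*$ and every $v$,
$$|\hat v-v|\le\max_{|S'|=s}|M(S^*\cup S')-v|.$$

*Proof.* Choose $S=S^*$ to bound $\hat v$ from below, and $S'=S^*$ to bound it from above. ∎

*Proof of Lemma 5.2.* Each tuple $\omega=(\mathbf a,(S_n,S'_n,v_n)_n)$ imposes a closed linear constraint on $p$. By compactness of the simplex, it suffices to satisfy any finite set of these constraints. By the minimax theorem, it then suffices to show that, for each finitely supported law $\mu$ on tuples, some $p$ satisfies the inequality in $\mu$-expectation.

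Fix $\mu$, and let $q_n=\mathbb E_\mu\Phi_{\mathbf a,S_n\cup S'_n}$. We choose $p$ so that $q_n\le\alpha p$ for all $n$:

- If $\rho=1/2$, take $p=N^{-1}\sum_nq_n$ and $\alpha=N$.
- If $\rho=3/4$, take $p=\mathbb E_\mu\Phi_{\mathbf a}$ and $\alpha=(4/3)^{2s}$. This works because $\Phi_{\mathbf a,U}\le\rho^{-|U|}\Phi_{\mathbf a}$.

Put $\beta=\big(\frac{A-1}{\rho(1-\rho)}\big)^s$. In both cases $\alpha\beta=\Gamma$.

Fix $n$ and drop it from the notation. Let $\phi(\omega,\mathbf y)=\mathbf 1\{\mathbf y\in C(\mathbf a,S)\}\,|F(\mathbf y)-v|$. We will show that
$$\mathbb E_\mu\big|\Phi_{\mathbf a,S\cup S'}[F]-v\big|\le\sqrt{2\Gamma\,\mathbb E_{\mu\otimes p}\phi^2}.\tag{2}$$
The lemma follows by applying $\sqrt{2\Gamma x}\le\eta+\Gamma x/(2\eta)$ and averaging over $n$.

*Templates.* Let $\xi\in([A]\cup\{*\})^N$ have independent coordinates. Each equals any given action with probability $(1-\rho)/(A-1)$, and equals $*$ otherwise. This is a valid law because $\rho\ge1/A$. Let $\mathbf y(\xi,\mathbf a)$ be the result of filling the stars of $\xi$ from $\mathbf a$. It has law $\Phi_{\mathbf a}$.

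Let $\nu$ be the law of $B=(\xi,\sigma)$, where $\sigma$ is an independent uniform sign. Let $G_\omega$ be the event that

- $\sigma$ is the sign of $\Phi_{\mathbf a,S\cup S'}[F]-v$, with the sign of $0$ taken as $+$;
- $\xi_i=a_i$ for $i\in S$;
- $\xi_i\in\{a_i,*\}$ for $i\in S'\setminus S$.

Then $\nu(G_\omega)\ge1/(2\beta)$. Given $G_\omega$, the vector $\mathbf y(\xi,\mathbf a)$ has law $\Phi_{\mathbf a,S\cup S'}$.

*Resampling.* Draw $\omega\sim\mu$ and then $B\sim\nu(\cdot\mid G_\omega)$. Given $B$, draw a conditionally independent copy $\tilde\omega$ of $\omega$, with assignment $\tilde{\mathbf a}$. Put $\mathbf Y=\mathbf y(\xi,\tilde{\mathbf a})$.

The pairs $(\tilde\omega,B)$ and $(\omega,B)$ have the same law. Hence $\mathbf Y\sim q$ and $\mathbb E[\sigma F(\mathbf Y)]=\mathbb E[\sigma F(\mathbf y(\xi,\mathbf a))]$. Also $\mathbf Y\in C(\mathbf a,S)$, because $\xi_S=\mathbf a_S$. Therefore
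$$\mathbb E_\mu\big|\Phi_{\mathbf a,S\cup S'}[F]-v\big|=\mathbb E[\sigma(F(\mathbf Y)-v)]\le\mathbb E\,\phi(\omega,\mathbf Y).$$

*Decoupling.* Let $\pi$ be the marginal law of $B$ in this experiment. Given $B$, the vector $\mathbf Y$ is independent of $\omega$. So the joint law of $\omega$ and $(B,\mathbf Y)$ has density $Z=\nu(B\mid G_\omega)/\pi(B)$ relative to the product of their marginals. Moreover,
$$\mathbb E_{\rm product}Z^2=\mathbb E_{\rm joint}Z\le2\beta\,\mathbb E_{B\sim\pi}\frac{\nu(B)}{\pi(B)}\le2\beta.$$
By Cauchy–Schwarz, $\mathbb E\,\phi(\omega,\mathbf Y)\le(2\beta\,\mathbb E_{\mu\otimes q}\phi^2)^{1/2}$. Since $q\le\alpha p$, this proves (2). ∎

**Lemma C.2.** In Algorithm 3, the following holds with probability at least $1-\delta$. For every $n$ and every $s$-cube $Q$ on which $r_n$ is constant, there is $v\in[0,1]$ within $1/(2T)$ of that constant such that
$$\sum_{t\le E}\mathbb E_{\mathbf y\sim p_t}\big[\mathbf 1\{\mathbf y\in Q\}(F_{nt}(\mathbf y)-v)^2\big]\le46L.$$

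*Proof.* Fix $n$ and drop it. Write $d_t(Q,v)$ for the quantity $d$ in step 3, and let $b_t=r(\mathbf a_t)-F_t(\mathbf a_t)\in[-1,1]$. Given the past and $\mathbf a_t$, Assumption 1 bounds the expected update factor by
$$\exp\big(d_tb_t/3-d_t^2/9\big)\le1+d_tb_t/3.$$
Here we used $e^{u-u^2}\le1+u$ for $|u|\le1/2$. The definition of $F_t$ gives $\sum_{Q,v}W_t(Q,v)d_t(Q,v)=0$. So the total weight is a supermartingale, starting at no more than $2T(NA)^s$. By Markov's inequality, all final weights are at most $e^L$, except with probability $\delta/(4N)$.

Now let $r\equiv c$ on $Q$, and let $v$ be the grid point nearest to $c$. Write $d_t=d_t(Q,v)$ and $V=\sum_{t\le E}d_t^2$. When $\mathbf a_t\in Q$, we have $R_t-F_t(\mathbf a_t)=d_t+(c-v)+\epsilon_t$. Hence
$$6L\ge6\log W_{E+1}(Q,v)\ge V-1+2\sum_td_t\epsilon_t.$$

Let $\bar V=\sum_t\mathbb E[d_t^2\mid\text{past}]$, which is the sum in the statement. Both
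$$\exp\Big(-\tfrac12\sum_td_t\epsilon_t-V/8\Big)\quad\text{and}\quad\exp\big(\bar V/2-V\big)$$
have mean at most one. The first does by Assumption 1, and the second because $e^{-y}\le1-y/2$ on $[0,1]$. So, except with probability $2e^{-L}$,
$$\sum_td_t\epsilon_t\ge-V/4-2L\quad\text{and}\quad\bar V\le2V+2L.$$
These give $V\le20L+2\le22L$ and then $\bar V\le46L$. A union bound over $n$ and $Q$ completes the proof. ∎

### C.2 Proof of Theorem 5.1

If $E=T$ or $E<8A^{2s}L$, the claim follows from $\mathrm{Reg}_T\le T$. Assume neither holds.

There are at most $(NA)^{2s}$ cubes of the form $C(\mathbf a,S\cup S')$, each of measure at least $A^{-2s}$. By Chernoff's bound, each receives at least $E/(2A^{2s})$ samples, except with probability $e^{-L}$. Given the assignments, each unit's mean noise on such a cube is then at most $\eta_0=2\sqrt{A^{2s}L/E}$ in absolute value, except with probability $2Te^{-L}$; formally, apply Lemma B.1 for each possible sample count $j\le T$. The total failure probability is at most $\delta$.

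If $U\supseteq\mathcal N(n,\mathbf a)$, then $r_n$ is constant on $C(\mathbf a,U)$. Lemma C.1 with $S^*=\mathcal N(n,\mathbf a)$ therefore gives $|\hat r_n(\mathbf a)-r_n(\mathbf a)|\le\eta_0$ for all $n$ and $\mathbf a$. Thus $\mathrm{Reg}_T\le E+2T\eta_0$, which is the claimed bound. ∎

### C.3 Proof of Theorem 5.3

The case $E=T$ is trivial. Otherwise, work on the event of Lemma C.2 and fix any $\mathbf a$. Let $S_n=\mathcal N(n,\mathbf a)$, and let $v_n$ be the value that lemma gives for $C(\mathbf a,S_n)$. Let $S_n'$ maximize $|M_n(\mathbf a,S_n\cup S')-v_n|$ over $s$-sets $S'$.

The inequality of Lemma 5.2 holds for all tuples at once, so it applies to this tuple in every round. Averaging over $t\le E$ and using Lemmas C.1 and C.2,
$$\frac1N\sum_n|\hat r_n(\mathbf a)-v_n|\le\eta+\frac{23\Gamma L}{\eta E}\le10\sqrt{\Gamma L/E}.$$
Since $|v_n-r_n(\mathbf a)|\le1/(2T)$ and $\mathbf a$ was arbitrary,
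$$\mathrm{Reg}_T\le E+20T\sqrt{\Gamma L/E}+1.$$
Substituting $E$ and using $(64/27)^{1/3}=4/3$ gives the theorem. ∎

## D Proof of Theorem 5.4

**Construction.** Let $k=s-2\ell\ge1$. The integers $m\ge2$ and $J$, with $J$ a multiple of $\ell m$, are chosen at the end. Call a unit *on* if its action is $1$, and *off* otherwise.

Set aside a block $V$ of $2k$ units and, disjoint from it, $\ell$ disjoint paths with positions $0,\dots,m$. A path has an *ascent* at $j\in[m]$ if position $j-1$ is off and position $j$ is on. It has a *descent* at $j$ in the reverse case. Let $D(\mathbf a)$ be the total number of descents divided by $\ell m$.

Let $X$ be the set of patterns on $V$ with exactly $k$ units on. Its size satisfies
$$K:=|X|=\binom{2k}k(A-1)^k\ge\max\Big\{2,\frac{\lambda^k}{2\sqrt k}\Big\}.$$
Let $g(\mathbf a)$ indicate that fewer than $k$ units of $V$ are on. For $\theta=(x,j_1,\dots,j_\ell)\in X\times[m]^\ell$, let $h_\theta(\mathbf a)$ indicate that $\mathbf a_V=x$ and that each path $i$ has an ascent at $j_i$. Define a null instance by $h_0\equiv0$.

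For a gap $\Delta\in(0,1]$, assign rewards as follows:

- $J$ units receive $\Delta(g+h_\theta)$.
- $J$ units receive $\Delta(1-g)$.
- $J$ units receive $1-\mathbf 1\{\text{path }i\text{ has a descent at }j\}$, split equally among the pairs $(i,j)$.
- All other units receive $0$.

**Neighborhoods.** Consider $g+h_\theta$.

- If $g(\mathbf a)=1$, take $k+1$ off units of $V$.
- If $h_\theta(\mathbf a)=1$, take the $k$ off units of $V$ and the $2\ell$ units forming the required ascents. An assignment agreeing with $\mathbf a$ there either has pattern $x$ on $V$ or has fewer than $k$ units of $V$ on. In both cases $g+h_\theta=1$.
- If both vanish, take $k$ on units of $V$ and one unit that violates a requirement of $h_\theta$.

Each set has size at most $s$. The other rewards, including those of the null instance, need at most $k+1$ units. So Assumption 2 holds.

**Regret.** Some assignment has $h_\theta=1$ and $D=0$. With $H_\theta=\sum_th_\theta(\mathbf a_t)$, the regret in instance $\theta$ is therefore
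$$\frac JN\Big(\Delta(T-H_\theta)+\sum_tD(\mathbf a_t)\Big).$$
In the null instance it is $\frac JN\sum_tD(\mathbf a_t)$.

**Testing many hypotheses is costly.** Suppose path $i$ has $c_i\le m$ ascents and $d_i$ descents. Ascents and descents alternate, so $c_i\le d_i+1$. If all $c_i\ge1$, then
$$\prod_ic_i-1=\sum_i(c_i-1)\prod_{i'<i}c_{i'}\le m^{\ell-1}\sum_id_i.$$
The resulting bound on $\prod_ic_i$ is trivial if some $c_i=0$. Averaging over $\theta\in X\times[m]^\ell$,
$$\operatorname{avg}_\theta h_\theta(\mathbf a)\le\frac{\prod_ic_i}{Km^\ell}\le\frac1K\min\{1,\ m^{-\ell}+\ell D(\mathbf a)\}.\tag{3}$$

**Information.** For part (a), the first $J$ units share one standard Gaussian noise variable in each round, and the others are noiseless. Set $\zeta=1$ in this case. For part (b), all noise is independent standard Gaussian, and we set $\zeta=J$. In both cases the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\tfrac12\zeta\Delta^2\,\mathbb E_0H_\theta.$$
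Choose
$$\Delta=\min\big\{1,(K/(8\ell\zeta T))^{1/3}\big\},$$
and assume for now that $m^{-\ell}\le\Delta$. We claim that some instance has expected regret at least $\frac JN\cdot\frac{\Delta T}4$.

If the null instance does not, then $\mathbb E_0\sum_tD(\mathbf a_t)<\Delta T/4$. By (3), the average $\bar H=\operatorname{avg}_\theta\mathbb E_0H_\theta$ is at most $\min\{T/2,\ 2\ell\Delta T/K\}$. The inequalities of Pinsker and Jensen give
$$\operatorname{avg}_\theta\mathbb E_\theta H_\theta\le\bar H+\frac T2\sqrt{\zeta\Delta^2\bar H}\le\frac{3T}4.$$
So some $\theta$ has the claimed regret.

**Part (a).** Take $\ell=1$ and $m=\lceil2T^{1/3}\rceil$, so that $1/m\le\Delta$. Since $N\ge3sm$, there is room for the block and the path. Let $J$ be the largest multiple of $m$ with $3J\le N$. Then $J/N\ge1/6$, and the regret is at least
$$\tfrac1{48}\min\{T,K^{1/3}T^{2/3}\}.$$

**Part (b).** Take $m=\lceil(s^3T)^{1/(2\ell)}\rceil\le2s^{3/2}T^{1/(2\ell)}$, $J=\ell ms$ and $N=3J$. There is again room for the block and the paths, and $N\le3s^4T^{1/(2\ell)}$. Since $8\ell\zeta\le2s^3m$ and $K\ge2$,
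$$\frac K{8\ell\zeta T}\ge\frac1{s^3Tm}\ge m^{-3\ell}.$$
So $m^{-\ell}\le\Delta$, and the regret is at least
$$\frac{\Delta T}{12}\ge\tfrac1{24}\min\{T,\ s^{-3/2}K^{1/3}T^{2/3-1/(6\ell)}\}.$$

Substituting the lower bound on $K$ proves both parts. ∎
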